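\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spann}{span}

\begin{document}
\title{On Random Restarts of the Weiszfeld-like Algorithm for Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A robust principal direction of points in $\R^d$ spans a line through the origin with smallest sum of Euclidean distances from the points.
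The Weiszfeld-like algorithm of Neumayer, Nimmer, Setzer and Steidl converges to a critical point of this energy, and its authors suggest random restarts to reach a global minimizer.
This paper shows how far restarts can improve their result.
We count the uniformly initialized runs, each followed to its limit, which are needed in expectation to come within a factor $1+\eps$ of the minimum for worst-case data.
For small $\eps$ we give upper and lower bounds in every dimension $d\ge3$.
In fixed dimension the number of runs has exact order $\eps^{-(d-1)/2}$.
Its supremum over all dimensions is finite and lies between $\exp(c(\eps\log\frac1\eps)^{-3/2})$ and $\exp(C\eps^{-3/2})$, so that the exponent $3/2$ is sharp.
The lower bound comes from an explicit data set.
It persists for arbitrarily many data points and for every initialization that does not depend on the data.
\end{abstract}

\section{Introduction}\label{sec:intro}

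In principal component analysis (PCA), the first direction spans the line with smallest sum of squared distances from the centered data.
It can be computed by the power method, which finds a global minimizer from almost every starting vector, see \cite{KW92} for quantitative results.
A standard way to reduce the influence of outliers is to drop the squares.
More precisely, let $y_1,\ldots,y_N$ be pairwise distinct nonzero points which span $\R^d$, where an offset has already been subtracted.
With $P_a:=I_d-aa^\tT$, the task is to find
\begin{equation}\label{E}
E_*:=\min_{a\in\Sd}E(a),\qquad E(a):=\sum_{i=1}^N\|P_ay_i\|.
\end{equation}

Iterative methods for \eqref{E} and its version for subspaces were proposed by Ding et al.~\cite{DZHZ06}, Keeling and Kunisch \cite{KK16} and Lerman and Maunu \cite{LM18}, see also the survey \cite{LM18b}.
Neumayer, Nimmer, Setzer and Steidl \cite{NNSS} modeled an algorithm on Weiszfeld's method for the geometric median \cite{We37,VZ01}.
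It is a reweighted power method with a special step at the \emph{anchor directions} $\pm y_i/\|y_i\|$, where $E$ is not differentiable.
They proved that the iterates converge to a critical point.
Since this point need not be a global minimizer, they recommend several runs with random initialization, but do not say how many.

Guarantees for the quality of the limit are known for related iterations under assumptions on the data.
Special probabilistic models were treated in \cite{LM18}, and the energy near an underlying subspace was studied in \cite{MZL19}.
Lerman, Li, Maunu and Zhang \cite{LLMZ25} proved that a smoothed reweighting scheme recovers a subspace from any initialization if inliers and outliers satisfy deterministic conditions.

Another group of results concerns arbitrary data, but different algorithms.
Shyamalkumar and Varadarajan \cite{SV12} find, with probability at least $\frac12$, a line with energy at most $(1+\eps)E_*$ in time $Nd\cdot2^{O(\eps^{-1}\log^2\eps^{-1})}$.
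For further approximation and hardness results on subspaces we refer to \cite{CW15,GF26}.
We are not aware of an earlier bound, in either direction, for the worst-case success probability of the Weiszfeld-like algorithm.

In this paper, we give such bounds.
Let $a^{(\infty)}$ be the limit of the algorithm started in $a^{(0)}$, let $\sigma$ be the uniform probability measure on $\Sd$, and set
\[
\mathcal S_\eps:=\{a^{(0)}\in\Sd: E(a^{(\infty)})\le(1+\eps)E_*\},
\qquad
R_d(\eps):=\sup\frac1{\sigma(\mathcal S_\eps)}.
\]
The supremum is over all data sets in $\R^d$, of any size.
Thus $R_d(\eps)$ is the worst-case expected number of independent runs until the first success.
We prove that there are absolute constants $c,C,\eps_0>0$ such that for all $d\ge3$ and $0<\eps\le\eps_0$,
\begin{equation}\label{main}
\Big(1+\frac{c}{\sqrt\eps+d\,(\eps\log\frac1\eps)^{3/2}}\Big)^{d-1}
\le R_d(\eps)\le
\Big(1+\frac{C}{\sqrt\eps+d\,\eps^{3/2}}\Big)^{d-1}.
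\end{equation}
For $d\le\eps^{-1}(\log\frac1\eps)^{-3/2}$ this says $R_d(\eps)=\Theta(\eps^{-1/2})^{d-1}$, the size of a $\sqrt\eps$-net of the sphere.
In high dimension the growth stops, and
\[
\exp\big(c\,(\eps\log\tfrac1\eps)^{-3/2}\big)\le\sup_{d\ge3}R_d(\eps)\le\exp\big(C\eps^{-3/2}\big).
\]
So a number of restarts depending only on $\eps$ suffices for all data.
On the other hand, this number is $\exp(\eps^{-3/2+o(1)})$, whereas the algorithm in \cite{SV12} depends on $\eps$ only through a factor $\exp(\eps^{-1+o(1)})$.
The logarithm by which the two sides of \eqref{main} differ is left open.
We count runs and make no claim about the number of iterations within a run.

The exponent $3/2$ is caused by the anchor directions.
A data point of norm about $h$ can hold the minimizer at distance $h$ from the span of the other points, while it contributes only $h^3$ to the weighted covariance in the new direction.
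Missing this point costs about $\eps=h^2$ in energy, and about $h^{-3}$ further directions with larger covariance can hide it.

\paragraph{Outline of the paper}
Section \ref{sec:alg} recalls the algorithm and bounds the energy of its limit in terms of a single iterate.
The upper bound in \eqref{main} is derived in Section \ref{sec:upper}.
Section \ref{sec:lower} contains the construction for the lower bound.
The sample size and other initializations are discussed in Section \ref{sec:remarks}, and conclusions are drawn in Section \ref{sec:concl}.
Appendix \ref{sec:app} proves a measure estimate used in Section \ref{sec:upper}.

\section{The Weiszfeld-like Algorithm and Its Limit}\label{sec:alg}

We first write the algorithm of \cite{NNSS} in a form which covers both of its cases.
We call $w_i:=\|y_i\|$ the \emph{weight} and $u_i:=y_i/w_i$ the \emph{direction} of $y_i$, so that $E(a)=\sum_iw_i\sqrt{1-\ip a{u_i}^2}$.
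For $a\in\Sd$ let $\mathcal K:=\{k:u_k=\pm a\}$, which is empty unless $a$ is an anchor direction, and
\[
\alpha_a:=\sum_{k\in\mathcal K}w_k,\qquad
C_a:=\sum_{i\notin\mathcal K}\frac{w_i}{\|P_au_i\|}u_iu_i^\tT,\qquad
s_a:=a^\tT C_aa,\qquad G_a:=P_aC_aa .
\]
The point $a$ is \emph{critical} if $\|G_a\|\le\alpha_a$.
In this case we set $g_a:=0$ and $T(a):=a$.
Otherwise,
\[
g_a:=\Big(1-\frac{\alpha_a}{\|G_a\|}\Big)G_a,\qquad z(a):=s_aa+g_a,\qquad T(a):=\frac{z(a)}{\|z(a)\|}.
\]
The algorithm is $a^{(r+1)}:=T(a^{(r)})$.
Note that $T(-a)=-T(a)$.
At every non-anchor direction, $T(a)$ is the normalization of
\begin{equation}\label{z}
z(a)=C_aa=\sum_{i=1}^Nw_i\,\psi(\ip a{u_i})\,u_i,\qquad\psi(t):=\frac t{\sqrt{1-t^2}} .
\end{equation}
We use the following result, see Lemma 4.2 and Theorem 4.7 in the arXiv version of \cite{NNSS}.

\begin{theorem}\label{thm:nnss}
For every $a^{(0)}\in\Sd$, the values $E(a^{(r)})$ are non-increasing and the iterates converge to a critical point $a^{(\infty)}$.
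\end{theorem}

Throughout, $c,C$ denote positive absolute constants which may change from line to line.
Under $\sigma$, the angle $\varphi$ to a fixed $b\in\Sd$ has density $c_d\sin^{d-2}\varphi$ with $c_d\ge c\sqrt d$.
This gives the standard bounds
\begin{equation}\label{cap}
(c\rho)^{d-1}\le\sigma\{a:\|P_ba\|\le\rho\}\le\rho^{d-1},\qquad0<\rho\le1 .
\end{equation}
Let $\lambda_1\ge\ldots\ge\lambda_d$ be the eigenvalues of the weighted covariance matrix $\Sigma:=\sum_iw_iu_iu_i^\tT$.
For the rest of this section we fix $0\le\beta\le\lambda_3+\ldots+\lambda_d$ and set $F:=E-\beta$.
Then $F>0$, since $E(a)\ge\sum_iw_i(1-\ip a{u_i}^2)\ge\lambda_2+\ldots+\lambda_d$.

\begin{lemma}\label{lem:support}
For all $a,b\in\Sd$ we have $F(b)\ge F(a)\ip ab-\ip{g_a}b$.
This also holds for data which do not span $\R^d$.
\end{lemma}

\begin{proof}
Write $b=a(\varphi)$, where $a(t):=\cos t\,a+\sin t\,v$ with a unit vector $v\perp a$ and $\varphi\in[0,\pi]$.
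Let $\nu_i$ be the distance of $u_i$ from $\spann\{a,v\}$ and $f_i(t):=\|P_{a(t)}u_i\|$.
Then $f_i(t)^2=\nu_i^2\cos^2(t-t_i)+\sin^2(t-t_i)$ for some $t_i$.
For $\nu_i>0$, differentiation gives
\begin{equation}\label{ode}
f_i''+f_i=\nu_i^2/f_i^3 ,
\end{equation}
which is at least $\nu_i^2$.
Integrating against $\sin(\varphi-t)$ over $[0,\varphi]$, we obtain
\[
f_i(\varphi)\ge f_i(0)\cos\varphi+f_i'(0+)\sin\varphi+\nu_i^2(1-\cos\varphi).
\]
For $\nu_i=0$ this is also true, since then $f_i(t)=|\sin(t-t_i)|$.
We multiply by $w_i$ and sum.
The claim follows from $\sum_iw_i\nu_i^2\ge\lambda_3+\ldots+\lambda_d\ge\beta$ and
$\sum_iw_if_i'(0+)=\alpha_a-\ip{G_a}v\ge-\ip{g_a}v$, where we used $\|G_a-g_a\|\le\alpha_a$.
\end{proof}

The next lemma is a spherical counterpart of the Fej\'er-type inequality for the classical Weiszfeld algorithm in \cite{BS15}.
That $E$ extends to a concave function on the unit ball was already exploited in \cite{NNSS2}.

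\begin{lemma}\label{lem:fejer}
Let $a\in\Sd$ be non-critical, $\tilde a:=T(a)$, and $b\in\Sd$ with $\ip ab\ge0$. Then $E(\tilde a)<E(a)$ and
\[
\|z(a)\|\big(\ip{\tilde a}b-\ip ab\big)\ge F(\tilde a)\ip ab-F(b).
\]
\end{lemma}

\begin{proof}
By concavity of $\sqrt{1-t^2}$, the indices $i\notin\mathcal K$ contribute at most $-\ip{C_aa}{\tilde a-a}$ to $E(\tilde a)-E(a)$.
The indices in $\mathcal K$ contribute $\alpha_a\|g_a\|/\|z(a)\|=\ip{G_a-g_a}{\tilde a}$.
Since $C_aa=z(a)+G_a-g_a$, this gives $E(\tilde a)-E(a)\le s_a-\|z(a)\|<0$.
Together with Lemma \ref{lem:support} we get
\begin{align*}
\|z(a)\|\ip{\tilde a}b=s_a\ip ab+\ip{g_a}b
&\ge\big(s_a+F(a)\big)\ip ab-F(b)\\
&\ge\big(\|z(a)\|+F(\tilde a)\big)\ip ab-F(b).\qedhere
\end{align*}
\end{proof}

As a consequence, each single iterate controls the energy of the limit.
For gradient flows of one-homogeneous functionals, estimates of this kind come from bounds on the extinction time \cite{BB20,BBCN21}.

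\begin{proposition}\label{prop:limit}
For all $r\ge0$ and $b\in\Sd$ we have $F(a^{(\infty)})\,|\ip{a^{(r)}}b|\le F(b)$.
\end{proposition}

\begin{proof}
Otherwise, after changing the sign of $b$ if necessary, $F(a^{(\infty)})\ip{a^{(r)}}b>F(b)$.
Since $F(a^{(r+1)})\ge F(a^{(\infty)})$, Lemma \ref{lem:fejer} yields $\ip{a^{(r+1)}}b\ge\ip{a^{(r)}}b$.
This is trivially true if $a^{(r)}$ is critical.
By induction the inner products are non-decreasing from $r$ on, so that $F(a^{(\infty)})\ip{a^{(\infty)}}b>F(b)$.
As $g_{a^{(\infty)}}=0$, this contradicts Lemma \ref{lem:support}.
\end{proof}

\section{Upper Bound for the Number of Restarts}\label{sec:upper}

Scaling the data changes neither $T$ nor $\mathcal S_\eps$, so we assume in this section that $\sum_iw_i=1$.
Let $b$ be a global minimizer of $E$ and $\lambda:=b^\tT\Sigma b\in(0,1]$.
By Lemma \ref{lem:fejer}, the point $b$ is critical.
The bound rests on four lemmata.
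The first one says how close to $b$ an iterate has to come.

\begin{lemma}\label{lem:target}
Let $0<\eps\le1$. If $\|P_ba^{(r)}\|^2\le\eps/(8\lambda)$ for some $r$, then $a^{(0)}\in\mathcal S_\eps$.
\end{lemma}

\begin{proof}
From $1-t^2\le\sqrt{1-t^2}\le1-t^2/2$ we get $1-\lambda\le E_*\le1-\lambda_1/2$.
If $\lambda\le\eps/2$, then $E\le1\le(1+\eps)E_*$ everywhere and we are done.
Let $\lambda>\eps/2$ and $\beta:=\lambda_3+\ldots+\lambda_d$. Then
\[
F(b)=\lambda_1+\lambda_2-(1-E_*)\le3(1-E_*)\le3\lambda .
\]
For $\lambda\le\frac14$ we have $E_*\ge\frac34$, and for $\lambda>\frac14$ we use $F(b)\le E_*$.
In both cases $F(b)\le4\lambda E_*$.
Since $\rho^2:=\|P_ba^{(r)}\|^2\le\frac14$, Proposition \ref{prop:limit} gives
\[
E(a^{(\infty)})-E_*\le F(b)\big((1-\rho^2)^{-1/2}-1\big)\le4\lambda E_*\rho^2\le\eps E_* .\qedhere
\]
\end{proof}

For an eigenvector $b$ of $\Sigma$, we would have $x^\tT\Sigma x\ge\lambda\ip xb^2$.
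For a critical point of $E$ the square becomes a cube, and this is the source of the exponent $3/2$.

\begin{lemma}\label{lem:cubic}
For all $x\in\Sd$ we have $x^\tT\Sigma x\ge\frac\lambda4|\ip xb|^3$.
\end{lemma}

\begin{proof}
Changing signs, we can assume $\kappa:=\ip xb\ge0$ and $t_i:=\ip{u_i}b\ge0$.
Write $u_i=t_ib+r_iv_i$ with $r_i:=\sqrt{1-t_i^2}$ and $v_i\perp b$.
For $r_i>0$ this determines a unit vector $v_i$, and for $r_i=0$ we choose $v_i:=-G_b/\alpha_b$.
Since $b$ is critical, $\|v_i\|\le1$ and $\sum_iw_it_iv_i=0$.
With $\zeta_i:=\ip x{v_i}\in[-1,1]$ we claim that
\begin{equation}\label{pointwise}
\ip x{u_i}^2=(\kappa t_i+r_i\zeta_i)^2\ge\tfrac14\kappa^2\big(\kappa t_i^2+2t_i\zeta_i\big).
\end{equation}
For $\zeta_i\le-\kappa t_i/2$, the right-hand side is not positive.
For $-\kappa t_i/2\le\zeta_i\le0$, the left-hand side is at least $\kappa^2t_i^2/4$ and the right-hand side at most this value.
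For $\zeta_i\ge0$, we have $t_i\zeta_i\le t_i\zeta_i(t_i+r_i)\le t_i^2+t_ir_i\zeta_i$.
Then the right-hand side is at most $\frac14\kappa^2(3t_i^2+2t_ir_i\zeta_i)\le\kappa^2t_i^2+2\kappa t_ir_i\zeta_i$, which proves the claim.
Now we multiply \eqref{pointwise} by $w_i$, sum, and use $\sum_iw_it_i\zeta_i=0$.
\end{proof}

We use formula \eqref{z} to define $z(x)$ also for $\|x\|<1$.
There $z$ is the gradient of the convex function $\Phi(x):=-\sum_iw_i\sqrt{1-\ip x{u_i}^2}$.
Next we find points in the ball at which $z$ is nearly parallel to $b$.

\begin{lemma}\label{lem:resolvent}
For $0<\rho<1$ and $\tau>0$ there exist $x\in\R^d$ with $\|x\|=\rho$ and $M>0$ such that
\[
z(x)+\tau x=Mb\qquad\text{and}\qquad\tau\rho\le(4\tau/\lambda)^{1/3}M .
\]
\end{lemma}

\begin{proof}
For $M\ge0$, let $x_M$ minimize $\Phi(x)+\frac\tau2\|x\|^2-M\ip xb$ on the closed unit ball.
By strong convexity, $x_M$ is unique and continuous in $M$.
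Further, $x_0=0$ and $x_M\to b$ as $M\to\infty$.
Hence some $x=x_M$ with $M>0$ has norm $\rho$, and its optimality condition is the asserted equation.
Let $\kappa:=\ip xb/\rho$. By $\ip{z(x)}x\ge x^\tT\Sigma x$ and Lemma \ref{lem:cubic},
\[
M\rho\kappa=\ip{z(x)}x+\tau\rho^2\ge\rho^2\big(\tfrac\lambda4|\kappa|^3+\tau\big).
\]
Thus $\kappa>0$ and $M/\rho\ge\frac\lambda4\kappa^2+\frac\tau\kappa\ge(\frac\lambda4\kappa^2)^{1/3}(\frac\tau\kappa)^{2/3}=(\lambda\tau^2/4)^{1/3}$.
\end{proof}

The last lemma shows that many points of the sphere have nearly the same image under $z$ as a given point of the ball.
It is proved in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:lift}
Let $d\ge16$, let $1\le k\le d/4$ be an integer, and let $\|x\|=\cos\varphi$ with $\varphi\in(0,\frac\pi2)$ and $\tan\varphi\le\sqrt{kd}$.
Then the non-anchor directions $a\in\Sd$ with
\[
\|z(a)-z(x)\|\le C\,\frac{\sin\varphi+\|z(x)\|}{\sqrt{kd}}
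\]
have measure at least $c\,\e^{-2k}\sin^{d-1}\varphi$.
\end{lemma}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that for all $d\ge3$ and $0<\eps\le1$,
\[
R_d(\eps)\le\Big(1+\frac C{\sqrt\eps+d\,\eps^{3/2}}\Big)^{d-1}.
\]
\end{theorem}

\begin{proof}
Let $K\ge16$ be a large absolute constant.

\textbf{Case 1}: $d\le K/\eps$.
Lemma \ref{lem:target} with $r=0$ and \eqref{cap} give $\sigma(\mathcal S_\eps)\ge(c\sqrt\eps)^{d-1}$.
This suffices, since $d\eps^{3/2}\le K\sqrt\eps$.

\textbf{Case 2}: $d>K/\eps$. We set
\[
\tau:=(\eps/K)^{3/2},\qquad k:=\lfloor\min\{d/4,1/\tau\}\rfloor,\qquad\tan\varphi:=\tau\sqrt{kd},\qquad\rho:=\cos\varphi,
\]
and take $x$ and $M$ from Lemma \ref{lem:resolvent}.
Then $\sin\varphi/\sqrt{kd}=\tau\rho$ and $\|z(x)\|\le M+\tau\rho$.
Therefore each $a$ from Lemma \ref{lem:lift} satisfies
\[
\|P_bT(a)\|\le\frac{\|z(a)-Mb\|}M\le C\Big(\frac{\tau\rho}M+\frac1{\sqrt d}\Big)
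\le C\Big(\frac\tau\lambda\Big)^{1/3}+\frac C{\sqrt d}\le C\sqrt{\frac\eps{K\lambda}},
\]
where we used $\lambda\le1$.
For $K$ large enough, Lemma \ref{lem:target} with $r=1$ shows $a\in\mathcal S_\eps$. Hence
\[
\frac1{\sigma(\mathcal S_\eps)}\le C\e^{2k}\Big(1+\frac1{\tau^2kd}\Big)^{(d-1)/2}.
\]
If $\tau d<4$, then $k\ge d/8$ and the right-hand side is at most $(C/(\tau d))^{d-1}$.
If $\tau d\ge4$, then $k\ge1/(2\tau)$ and it is at most $\e^{C/\tau}$.
In both cases it is at most $(1+C/(\tau d))^{d-1}$ for a larger $C$.
Since $d\eps^{3/2}\ge\sqrt\eps$, the assertion follows.
\end{proof}

\section{Lower Bound for the Number of Restarts}\label{sec:lower}

Our data set has three parts.
A regular polygon pulls the iterates into a plane.
Two points $q$ and $p$ lie slightly above this plane, where $q$ is the global minimizer and $p$ is a trap.
Iterates which approach $q$ along the plane are diverted to $p$.
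The remaining points lie on coordinate axes and make the only other route to $q$ unlikely.

\subsection{The Data Set}

Let $\eta>0$ be a small absolute constant and $J\ge J_0(\eta)$ a large integer. We set
\[
\Delta:=\frac\pi J,\qquad L:=\log J,\qquad h:=\frac{\eta\Delta}{L^{3/2}},\qquad\ell:=\eta h .
\]
Until the proof of Theorem \ref{thm:lower}, the constants $c,C$ and those in $O(\cdot)$ do not depend on $\eta$, $J$, $d$ or the parameter $n$ below.
Quantities tending to zero as $J\to\infty$ are absorbed into $O(\eta)$.

Fix an integer $3\le n\le d$.
Let $V:=\spann\{e_1,e_2\}$ and $W:=\spann\{e_4,\ldots,e_n\}$, and denote by $a_V,a_W$ the orthogonal projections of $a$.
The first two parts of the data are
\begin{itemize}
\item[i)] the directions $u_j:=\cos\phi_j\,e_1+\sin\phi_j\,e_2$ with $\phi_j:=(j+\frac14)\Delta$, $0\le j<J$, each with weight $w:=\sin\frac\Delta2$;
\item[ii)] the directions $e_i$, $4\le i\le d$, with weights $\mu_i:=\eta/n$ for $i\le n$ and $\mu_i:=\eta/d$ for $i>n$. Their total weight is $B\le2\eta$.
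\end{itemize}
Let $E_0$ be the energy of the points i) and ii), and let $z_0(a):=\sum_jw\,\psi(\ip a{u_j})u_j\in V$ be the contribution of the polygon to \eqref{z}.
We have $Jw\ge\frac32$ and $\sum_jw\ip a{u_j}^2=\frac12Jw\|a_V\|^2$.
Comparison with the sums $\sum_j j^{-m}$ gives
\begin{equation}\label{sums}
\sum_j\frac w{\sin\phi_j}=L+O(1),\qquad\sum_j\frac w{\sin^m\phi_j}=O(\Delta^{1-m}),\quad m=2,3 .
\end{equation}

\begin{lemma}\label{lem:polygon}
Let $a\in\Sd$.
\begin{enumerate}
\item If $\vartheta:=\angle(a,e_1)\le\Delta/8$, then $z_0(a)=(L+O(1))\,e_1+(\sin\frac\Delta4+O(L\vartheta))\,e_2$.
\item If $\angle(a,V)\le\sqrt\Delta$, then the polygon contributes at least $cL$ to $s_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\psi(\ip a{u_j})=\cot\angle(a,u_j)=\cot\phi_j+O(\vartheta/\sin^2\phi_j)$.
The claim follows from \eqref{sums} and $\sum_jw\cos\phi_j=\sin\frac\Delta4$.

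2. A direction $u_j$ at angle $t\in[\sqrt\Delta,1]$ from $a_V$ contributes $w\ip a{u_j}^2/\|P_au_j\|\ge c\Delta/t$.
These terms sum to at least $c\log(1/\Delta)$.
\end{proof}

Let $q:=\cos h\,e_1+\sin h\,e_3$.
Since $P_qe_2=e_2$ and $\|P_qe_1\|\le h$, the lemma gives
\begin{equation}\label{force}
P_qz_0(a)=\sin\tfrac\Delta4\,e_2+O\big(L(\vartheta+h)\big)\qquad\text{for }\vartheta=\angle(a,e_1)\le\Delta/8 .
\end{equation}
We write $P_qz_0(q)=\Gamma v$ with $\Gamma>0$ and $\|v\|=1$.
This is the vector $G_q$ of the data i) and ii).
By \eqref{force} and $Lh=\eta\Delta L^{-1/2}$,
\begin{equation}\label{v}
\Gamma=(1+O(\eta))\,\Delta/4,\qquad\|v-e_2\|=O(\eta L^{-1/2}).
\end{equation}
The data set is completed by
\begin{itemize}
\item[iii)] the direction $q$ with weight $w_q:=\frac43\Gamma+\frac35\ell$, and the direction $p:=\cos\ell\,q+\sin\ell\,v$ with weight $w_p:=\frac13\Gamma$.
\end{itemize}
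Both $p$ and $q$ lie in $\spann\{e_1,e_2,e_3\}$ and have third coordinate $(1+O(\eta))h$.
Altogether there are $J+d-1$ points, and they span $\R^d$.

\subsection{Analysis of the Iteration}

For $a\in\Sd$ we abbreviate $\theta:=\angle(a,q)$, $\theta':=\angle(a,p)$ and $D(a):=E(a)-E(q)$.

\begin{lemma}\label{lem:energy}
We have $E(q)=1+O(\eta)$, and the following holds true.
\begin{enumerate}
\item $D(p)=(\frac1{10}+O(\eta))\ell^2$.
\item If $\theta\le2\ell$, then $D(a)\ge\frac35\ell\theta-\frac12\theta^2+w_p(\theta+\theta'-\ell)-O(\eta\ell^2)$.
\item If $\frac23\ell\le\theta\le\frac\pi2$, then $D(a)\ge\frac1{11}\ell^2$. Moreover, $E(q)=E_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $\cos\phi\,e_1+\sin\phi\,e_2$, the energy of the polygon is $\Delta$-periodic in $\phi$.
For $-\frac34\Delta\le\phi\le\frac14\Delta$ it equals $\sum_jw\sin(\phi_j-\phi)=\cos(\phi+\frac\Delta4)$.
Since $0\le\|P_qu_j\|-\sin\phi_j\le h^2/\sin\phi_j$, we get
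\begin{equation}\label{E0q}
E_0(q)=\cos\tfrac\Delta4+B+O(\eta\Delta^2),
\end{equation}
and in particular $E(q)=1+O(\eta)$.

1. Let $f(t):=E_0(\cos t\,q+\sin t\,v)$ for $0\le t\le\ell$.
By \eqref{v}, the distance of $u_j$ from $\spann\{q,v\}$ is at most $h+O(\eta L^{-1/2})\sin\phi_j$.
Its distance from each line considered is at least $\frac12\sin\phi_j$.
Hence \eqref{ode} and \eqref{sums} yield
\[
0\le f''+f\le B+O(h^2/\Delta^2+\eta^2)=O(\eta).
\]
As $f'(0)=-\Gamma$, it follows that $E_0(p)=E_0(q)\cos\ell-\Gamma\sin\ell+O(\eta\ell^2)$. Thus
\[
D(p)=-\tfrac12\ell^2+(w_q-w_p-\Gamma)\sin\ell+O(\eta\ell^2)=\big(\tfrac1{10}+O(\eta)\big)\ell^2 .
\]

2. Lemma \ref{lem:support} with $\beta=0$ gives $E_0(a)\ge E_0(q)\cos\theta-\Gamma\sin\theta$. Therefore
\begin{equation}\label{Dlow}
D(a)\ge-\tfrac12E_0(q)\theta^2+\tfrac35\ell\sin\theta+w_p(\sin\theta+\sin\theta'-\sin\ell)
\end{equation}
for all $a$. For $\theta\le2\ell$, replacing the sines by the angles costs $O(\ell^3)$.

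3. We have $\theta+\theta'\ge\ell$.
For $\theta\le\ell$, the last bracket in \eqref{Dlow} is therefore nonnegative.
This gives $D(a)\ge0$, and also $D(a)\ge(\frac1{10}-O(\eta))\ell^2$ if $\frac23\ell\le\theta\le\ell$.

For $\ell\le\theta\le\frac\Delta4$, we use $\sin\theta'\ge\sin\theta-\ell$ and obtain
\[
D(a)\ge\chi(\theta):=-\tfrac12E_0(q)\theta^2+\tfrac35\ell\sin\theta+2w_p(\sin\theta-\ell).
\]
The function $\chi$ is concave with $\chi(\ell)=(\frac1{10}+O(\eta))\ell^2$ and $\chi(\frac\Delta4)=(\frac1{24}-\frac1{32}+O(\eta))\Delta^2$.
Both values exceed $\frac1{11}\ell^2$.

Finally, let $\frac\Delta4\le\theta\le\frac\pi2$.
Write $a=\sqrt t\,a'+\sqrt{1-t}\,a''$ with unit vectors $a'\in V$ and $a''\perp V$.
Each summand of $E_0$ is concave in $t$.
Since $E_0(a')\ge\cos\frac\Delta2+B$ and $E_0(a'')\ge Jw\ge\frac32$, we have $E_0(a)\ge\cos\frac\Delta2+B$.
By \eqref{E0q} and $w_q+w_p=(\frac5{12}+O(\eta))\Delta$, we conclude
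\[
D(a)\ge\big(-\tfrac3{32}+\tfrac5{48}-O(\eta)\big)\Delta^2\ge\tfrac1{11}\ell^2 .
\]
Since $E$ is even, we have also shown $D\ge0$ on the whole sphere.
\end{proof}

We introduce the two caps
\[
\mathcal B_q:=\{a\in\Sd:\theta<\ell\},\qquad\mathcal B_p:=\{a\in\Sd:\theta'\le\ell/3\}.
\]
The second one cannot be left.

\begin{lemma}\label{lem:trap}
We have $T(\mathcal B_p)\subset\mathcal B_p$.
\end{lemma}

\begin{proof}
Assume that $a\in\mathcal B_p$ and $\tilde a:=T(a)\notin\mathcal B_p$.
Then $a$ is not critical.
Lemma \ref{lem:fejer} with $\beta=0$ and $b=p$, together with part 1 of Lemma \ref{lem:energy}, yields
\[
0>\|z(a)\|\big(\ip{\tilde a}p-\ip ap\big)\ge E(\tilde a)\cos\tfrac\ell3-E(p)
=D(\tilde a)\cos\tfrac\ell3-\big(\tfrac1{18}+\tfrac1{10}+O(\eta)\big)\ell^2 .
\]
First, this shows $D(\tilde a)\le(\frac7{45}+O(\eta))\ell^2$.
Second, since $D\ge0$ and $\|z(a)\|\ge s_a\ge cL$, it shows $\ip{\tilde a}p\ge\cos\frac\ell3-O(\ell^2/L)$.

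Let $\theta,\theta'$ be the angles of $\tilde a$.
Then $\theta'=(\frac13+O(\eta))\ell$ and $\theta\le2\ell$.
Part 2 of Lemma \ref{lem:energy} implies $0\le\theta+\theta'-\ell\le C\ell^2/w_p=O(\eta\ell)$, so that $\theta=(\frac23+O(\eta))\ell$.
Applying part 2 once more, we arrive at the contradiction
\[
D(\tilde a)\ge\big(\tfrac25-\tfrac29-O(\eta)\big)\ell^2=\big(\tfrac8{45}-O(\eta)\big)\ell^2 .\qedhere
\]
\end{proof}

The other route to $q$ leads through the cone
\[
\mathcal G:=\{a\in\Sd:a_3\ne0,\ \|a_V\|+\|a_W\|\le\omega|a_3|\},\qquad\omega:=C_1\Delta h\,(1+nh/\eta),
\]
where $C_1$ is a large absolute constant.
We set $\mathcal U:=\mathcal B_q\cup(-\mathcal B_q)\cup\mathcal G$.

\begin{lemma}\label{lem:entry}
Let $\omega\le1$. If $a\notin\mathcal U$ and $T(a)\in\mathcal U$, then $T(a)\in\mathcal B_p\cup(-\mathcal B_p)$.
\end{lemma}

\begin{proof}
Since $T(a)\ne a$, the point $a$ is not critical.
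By symmetry we can assume $\ell\le\theta\le\frac\pi2$.
From $T(a)\in\mathcal U$ we see that $z:=z(a)$ satisfies
\begin{equation}\label{cone}
z_3\ne0,\qquad h\|z_V\|\le2|z_3|,\qquad\|z_W\|\le|z_3| .
\end{equation}

We first deal with the anchor directions.
The directions $\pm e_i$, $i\ge4$, are critical, $\pm q$ belong to $\mathcal U$, and $\pm p$ are covered by Lemma \ref{lem:trap}.
For $a=\pm u_j$, Lemma \ref{lem:polygon} gives $\|z_V\|\ge s_a\ge cL$.
On the other hand $|z_3|\le|(C_aa)_3|=O(h)$, since $p$ and $q$ have weights $O(\Delta)$ and distance at least $c\Delta$ from the line through $a$.
This contradicts \eqref{cone}.

So let $a$ be a non-anchor direction. Then
\[
z=z_0(a)+\gamma_qq+\gamma_pp+\sum_{i\ge4}\mu_i\psi(a_i)e_i,\qquad\gamma_q:=w_q\cot\theta,\quad\gamma_p:=w_p\cot\theta' .
\]
With $\gamma:=|\gamma_q|+|\gamma_p|$ we have $|z_3|\le2h\gamma$.
By \eqref{cone} and $\ip{z_0(a)}a\ge\frac12\|a_V\|^2$, it follows that
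\begin{equation}\label{gamma}
\gamma>0,\qquad\|z_0(a)\|\le\|z_V\|+\gamma\le5\gamma,\qquad\|a_V\|\le10\gamma .
\end{equation}

\textbf{Case 1}: $\theta\ge\pi/3$.
Then $\gamma\le C\Delta(|\ip aq|+|\ip ap|)\le C\Delta(\|a_V\|+h|a_3|)$.
By \eqref{gamma} this implies $\gamma\le C\Delta h|a_3|$, and in particular $a_3\ne0$.
Further, $\frac\eta n\|a_W\|\le\|z_W\|\le2h\gamma$. Hence
\[
\|a_V\|+\|a_W\|\le(10+2nh/\eta)\,\gamma\le\omega|a_3|
\]
if $C_1$ is large enough.
Then $a\in\mathcal G$, which was excluded.

\textbf{Case 2}: $\ell\le\theta<\pi/3$.
Now $\gamma_q,\gamma_p>0$ and $\gamma\le C\Delta/\min\{\theta,\theta'\}$, so that
\begin{equation}\label{boot}
\vartheta:=\angle(a,e_1)\le C\Delta/\gamma+2h .
\end{equation}
We apply this estimate three times.
First, $\|a_V\|\ge\frac13$ and \eqref{gamma} give $\gamma\ge\frac1{30}$, and hence $\vartheta\le C\Delta$.
Second, part 2 of Lemma \ref{lem:polygon} now gives $5\gamma\ge\|z_0(a)\|\ge cL$, and hence $\vartheta\le\Delta/8$.
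Thus part 1 of that lemma applies and
\[
z_1=(1+O(\eta))(L+\gamma),\qquad z_3=(1+O(\eta))\,h\gamma .
\]
This rules out $T(a)\in\mathcal G$ and $T(a)\in-\mathcal B_q$, so $T(a)\in\mathcal B_q$.
As $\ell=\eta h$, we get $z_3/z_1=(1+O(\eta))h$ and therefore $L=O(\eta\gamma)$.
Third, \eqref{boot} now yields $\vartheta=O(\eta\Delta/L)$.

By \eqref{force} we conclude $P_qz_0(a)=\Gamma v+O(\eta\Gamma)$.
The sum over $i\ge4$ in $z$ has norm $O(\vartheta)=O(\eta\Gamma)$.
Consequently,
\[
P_qz=(\Gamma+\gamma_p\sin\ell)\,v+O(\eta\Gamma),\qquad\ip zq=(1+O(\eta))\,\gamma ,
\]
which means
\[
\frac{P_qz}{\ip zq}=t\,\big(v+O(\eta)\big),\qquad t:=\frac{\Gamma+\gamma_p\ell}{\gamma_q+\gamma_p}.
\]
From $\theta\ge\ell$ we get $\gamma_q\ell\le w_q=(\frac43+O(\eta))\Gamma$, and hence $t\ge(\frac34-O(\eta))\ell$.
From $T(a)\in\mathcal B_q$ we get $t\le(1+O(\eta))\ell$.
Since $T(a)$ is the normalization of $q+tv+O(\eta\ell)$, its angle to $p$ is at most $(\frac14+O(\eta))\ell\le\frac13\ell$.
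\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that for all $d\ge3$ and $0<\eps\le\eps_0$ there exists a set of $d+O(\eps^{-1/2})$ points spanning $\R^d$ with
\[
\frac1{\sigma(\mathcal S_\eps)}\ge\Big(1+\frac c{\sqrt\eps+d\,(\eps\log\frac1\eps)^{3/2}}\Big)^{d-1}.
\]
\end{theorem}

\begin{proof}
We fix $\eta$ so small that the above lemmata hold, and allow constants to depend on it.
Let $J$ be the largest integer with $\ell^2\ge12\eps$.
For small $\eps$ we have $J\ge J_0(\eta)$.
Up to constant factors, $\ell$ and $h$ equal $\sqrt\eps$, $L$ equals $\log\frac1\eps$, and $\Delta$ equals $\sqrt\eps L^{3/2}$.
Hence $J=O(\eps^{-1/2})$, and there is a constant $C_2$ with
\[
\max\{\ell,\omega\}\le x_n:=C_2(\sqrt\eps+n\tau),\qquad\tau:=(\eps\log\tfrac1\eps)^{3/2}.
\]

Suppose that $x_n\le\frac14$.
By Lemmata \ref{lem:trap} and \ref{lem:entry}, the set $(\Sd\setminus\mathcal U)\cup\mathcal B_p\cup(-\mathcal B_p)$ is mapped into itself by $T$.
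Its points have angle at least $\frac23\ell$ to both $q$ and $-q$.
By Lemma \ref{lem:energy}, every run started in this set satisfies
\[
E(a^{(\infty)})\ge E_*+\tfrac1{11}\ell^2>(1+\eps)E_* .
\]
Thus $\mathcal S_\eps\subset\mathcal U$.
The normalized vector $(a_1,\ldots,a_n)$ is uniformly distributed on $\mathbb S^{n-1}$.
Therefore \eqref{cap} gives
\[
\sigma(\mathcal S_\eps)\le\ell^{d-1}+\omega^{n-1}\le(2x_n)^{n-1}.
\]

If $x_d\le\frac14$, we choose $n=d$ and obtain $1/\sigma(\mathcal S_\eps)\ge(1+1/(4x_d))^{d-1}$.
Otherwise we choose the largest $n$ with $x_n\le\frac14$.
For small $\eps$ it satisfies $3\le n<d$ and $n-1\ge c/\tau$. Then
\[
\frac1{\sigma(\mathcal S_\eps)}\ge2^{n-1}\ge\e^{c/\tau}\ge\Big(1+\frac c{\sqrt\eps+d\tau}\Big)^{d-1}.\qedhere
\]
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove \eqref{main}.

\section{Remarks on the Sample Size and the Initialization}\label{sec:remarks}

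In \cite{NNSS}, pronounced local minima are attributed to small data sets and extreme outliers.
This is an observation about applications.
In the worst case neither is needed.

\begin{remark}
Both $E$ and $T$ depend only on the total weight which the data put on each line through the origin.
So we can replace each $y_i$ by points $\pm t_{ij}u_i$ with distinct $t_{ij}>0$ and $2\sum_jt_{ij}=w_i$.
Hence the bound of Theorem \ref{thm:lower} also holds for data sets which are arbitrarily large, whose norms differ by a factor arbitrarily close to one, and which are symmetric about the origin.
For these, centering at the mean or at the geometric median has no effect.
\end{remark}

The uniform distribution is not responsible for the lower bound either.

\begin{remark}
Let $m$ starting points be drawn from any joint distribution which does not depend on the data.
If we rotate the data set of Theorem \ref{thm:lower} by a Haar distributed orthogonal matrix, then each fixed starting point succeeds with probability $\sigma(\mathcal S_\eps)$.
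Thus, for some rotation, the probability that at least one of the $m$ runs succeeds is at most $m\,\sigma(\mathcal S_\eps)$.
Initializations which use the data are not covered.
Indeed, in our example the minimizer $q$ is itself a data direction.
\end{remark}

\section{Conclusions}\label{sec:concl}

We determined, up to constants and one logarithm in \eqref{main}, how many random restarts turn the critical points found by the Weiszfeld-like algorithm into nearly optimal lines.
The number is bounded independently of the dimension and the sample size, and its worst-case growth is $\exp(\eps^{-3/2+o(1)})$.
The logarithm enters through the first sum in \eqref{sums}, and we do not know whether it can be removed.
It would also be interesting to treat starting points built from the data, and the iteration for several directions in \cite{NNSS2}.

\appendix
\section{Appendix: From the Ball to the Sphere}\label{sec:app}

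\begin{proof}[Proof of Lemma \ref{lem:lift}]
Let $\hat x:=x/\|x\|$, $\delta:=\sin\varphi$ and $r_i:=\sqrt{1-\ip x{u_i}^2}$.
Then $r_i\ge\delta$ and $r_i\ge\|P_{\hat x}u_i\|$.
Since $\sum_iw_i=1$,
\[
\Lambda:=\delta\sum_i\frac{w_i}{r_i^2}=\delta+\delta\sum_i\frac{w_i\ip x{u_i}^2}{r_i^2}\le\delta+\ip{z(x)}x\le\delta+\|z(x)\| .
\]
So it suffices to find enough points $a$ with $\|z(a)-z(x)\|\le C\Lambda/\sqrt{kd}$.

1. We linearize $z$ on the set of points $a=x+\delta\xi$, where $\xi$ is a unit vector in $\hat x^\perp$.
Choose unit vectors $v_i\perp\hat x$ with $P_{\hat x}u_i=\|P_{\hat x}u_i\|v_i$ and set $\omega_i:=\ip\xi{v_i}$.
For almost all $\xi$, we have $|\omega_i|<1$ for all $i$.
The function $\omega\mapsto1-\ip{x+\delta\omega v_i}{u_i}^2$ is concave and nonnegative at $\pm1$.
Hence it is at least $(1-|\omega|)r_i^2$ on $[-1,1]$.
Its value at $\omega_i$ is $1-\ip a{u_i}^2$, so $a$ is not an anchor direction.

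We have $\psi'(t)=(1-t^2)^{-3/2}$ and $|\psi''(t)|\le3(1-t^2)^{-5/2}$.
With the matrix $H:=\delta\sum_iw_ir_i^{-3}u_i(P_{\hat x}u_i)^\tT$, Taylor's formula gives
\begin{equation}\label{taylor}
\|z(a)-z(x)-H\xi\|\le\frac32\sum_i\frac{w_i\delta^2\omega_i^2}{r_i^3(1-|\omega_i|)^{5/2}}
\le12\sum_i\frac{w_i\delta}{r_i^2}\,X_{v_i}(1+X_{v_i})^2,
\end{equation}
where $X_v:=\ip\xi v^2/(1-\ip\xi v^2)$.
The nuclear norm of $H$ is at most $\Lambda$.

2. We choose $\xi$ at random so that $H\xi$ is small.
Let $h_1,\ldots,h_{d-1}$ be the singular values of $H$ on $\hat x^\perp$, with orthonormal right singular vectors $f_j$.
Define $A$ on $\hat x^\perp$ by $Af_j:=\min\{1,\Lambda/(kh_j)\}f_j$.
From $\sum_jh_j\le\Lambda$ we get $\det A\ge\e^{-k}$, and $A$ is the identity on a subspace $U$ of dimension at least $d-1-k$.

Let $g$ be a standard Gaussian vector in $\hat x^\perp$ and $\xi:=Ag/\|Ag\|$.
With respect to the uniform probability measure, $\xi$ has the angular Gaussian density
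\[
(\det A)^{-1}\|A^{-1}\xi\|^{-(d-1)}\le\e^k,
\]
see \cite{Ty87}.
For a unit vector $v\perp\hat x$, let $\Pi$ be the orthogonal projection onto $U\cap v^\perp$.
Then $\Pi A=\Pi$ and
\[
X_v=\frac{\ip g{Av}^2}{\|P_vAg\|^2}\le\frac{\ip g{Av}^2}{\|\Pi g\|^2}.
\]
As $\Pi Av=0$, the last numerator and denominator are independent.
The denominator is $\chi^2$-distributed with at least $d-2-k\ge d/2\ge8$ degrees of freedom.
Therefore $\mathbb EX_v^m\le C(\|Av\|^2/d)^m$ for $m=1,2,3$.
It follows that the right-hand side of \eqref{taylor} has expectation at most $C\Lambda/d$, and that
\[
\mathbb E\|H\xi\|^2\le\sum_jh_j^2\,\mathbb EX_{f_j}\le\frac Cd\sum_j\min\Big\{h_j,\frac\Lambda k\Big\}^2\le\frac{C\Lambda^2}{kd}.
\]
By Markov's inequality, $\|z(x+\delta\xi)-z(x)\|\le C\Lambda/\sqrt{kd}$ holds with probability at least $\frac12$.
By the density bound, it holds on a set of vectors $\xi$ of uniform measure at least $\frac12\e^{-k}$.

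3. Finally, we let the angle vary.
Let $\varphi\le\varphi'\le\varphi+\delta/\sqrt{kd}$ and $x':=\cos\varphi'\,\hat x$.
By assumption $\delta/\sqrt{kd}\le\cos\varphi<\frac\pi2-\varphi$, so that $\varphi'<\frac\pi2$ and $\delta\le\sin\varphi'\le2\delta$.
The quantities belonging to $x'$ satisfy $r_i'\ge r_i$ and $\Lambda'\le2\Lambda$. Moreover,
\[
\|z(x')-z(x)\|\le\|x'-x\|\sum_i\frac{w_i}{r_i^3}\le\frac{2\delta^2}{\sqrt{kd}}\sum_i\frac{w_i}{r_i^3}\le\frac{2\Lambda}{\sqrt{kd}} .
\]
We apply parts 1 and 2 to $x'$.
They show that a fraction of at least $\frac12\e^{-k}$ of the points $a$ at angle $\varphi'$ to $\hat x$ satisfy $\|z(a)-z(x)\|\le C\Lambda/\sqrt{kd}$.
Integrating over $\varphi'$, these points have measure at least
\[
c\sqrt d\,\delta^{d-2}\,\frac\delta{\sqrt{kd}}\,\e^{-k}\ge c\,\e^{-2k}\delta^{d-1}.\qedhere
\]
\end{proof}

\end{document}
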